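\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vol}{\operatorname{Vol}}

\begin{document}
\title{Exact Minimax Design for Structured Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a structured normal means problem, one divides a sensing budget among the coordinates of a Gaussian vector and then tries to identify its mean from a finite list.
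Existing methods choose the allocation by minimizing a convex bound on the probability of error.
We ask whether the minimax probability of error is itself convex in the allocation.
For every finite family of means, we prove that it is convex on the set where it is at most $1/2$, and that the Gaussian quantile of the minimax success probability is concave everywhere.
Both the constant $1/2$ and the quantile transform are best possible.
It follows that uniform sampling is exactly optimal, at every budget and in every dimension, for $k$-sets, biclusters, balanced hierarchical clusterings and cyclic codes.
For general families we obtain a necessary and sufficient optimality condition and a polynomial-time algorithm.
The proof combines Ehrhard's inequality with the Hodge--Riemann relations for simple polytopes.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In many recovery problems the analyst decides where to measure before seeing any data.
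The error probability that results from this decision rarely has a usable formula, so one normally optimizes a bound on it.
This approach identifies the correct rates.
It does not say whether the chosen design is the best one, even for a problem as symmetric as locating $k$ elevated coordinates among $d$.

We study this issue in the framework of Krishnamurthy~\cite{krishnamurthy}.
A \textbf{structured normal means problem} is a family $\Vcal=\{v_j\}_{j=1}^M\subset\RR^d$ of $M\ge2$ distinct vectors.
A \textbf{design} is a fixed vector $B\in\RR_+^d$, whose entry $B(i)$ is the precision with which coordinate $i$ is measured.
Regarding $B$ as a diagonal matrix and rescaling the data, we write the observation under hypothesis $j$ as
\begin{align}
y=B^{1/2}v_j+g,\qquad g\sim\Ncal(0,I_d),
\label{eq:model}
\end{align}
and denote its law by $\PP_{j,B}$.
The same formula makes sense for any positive semidefinite matrix $B$.
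Such a \textbf{matrix design} describes arbitrary linear measurements of total energy $\tr B$.
The minimax risks of a design and of a budget $\tau>0$ are
\begin{align*}
\Rcal(B)=\inf_T\max_{j\in[M]}\PP_{j,B}[T(y)\ne j],
\qquad
\Rcal(\Vcal,\tau)=\inf_{B\in\RR^d_+,\ \|B\|_1\le\tau}\Rcal(B).
\end{align*}
Estimators $T$ may randomize, which matters only if $B$ makes two hypotheses identical.

Krishnamurthy bounds $\Rcal(B)$ from above and below through the \textbf{Sampling Exponentiated Distance Function} (SEDF),
\begin{align*}
W(\Vcal,\alpha,B)=\max_{j\in[M]}\sum_{k\ne j}\exp\left(-\|v_j-v_k\|_B^2/\alpha\right),
\end{align*}
with a different $\alpha$ on each side.
The SEDF is convex in $B$, so he can minimize it efficiently and show that the uniform design minimizes it in symmetric examples.
For estimators he proves something stronger: under symmetry, the maximum likelihood estimator (MLE) minimizes the risk itself.
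Placing these results side by side raises a question.
\begin{center}
\emph{Is convexity in the design a property of the SEDF only, or of the minimax risk itself?}
\end{center}
There are reasons for doubt.
The risk is an infimum over estimators, and infima do not preserve convexity.
Moreover, the average probability of error does not even have convex sublevel sets (Proposition~\ref{prop:sharp}).
We show that the minimax risk does have the convexity needed for design.
\begin{enumerate}
\item For every family, $B\mapsto\Phi^{-1}(1-\Rcal(B))$ is concave, and hence $\Rcal$ is convex where it is at most $1/2$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:convex}). Neither statement can be improved.
\item Averaging a design over the symmetries of $\Vcal$ never increases its risk (Theorem~\ref{thm:symmetry}). This solves the design problem exactly for $k$-sets, biclusters, hierarchical clusterings and other families.
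\item For any family, we give a certificate of exact optimality and a polynomial-time algorithm (Propositions~\ref{prop:certificate} and~\ref{prop:algorithm}).
\item We exhibit families on which the optimal risk tends to zero while the risk of the SEDF minimizer tends to one, for every choice of $\alpha$ (Proposition~\ref{prop:surrogate}).
\end{enumerate}

Throughout, $[M]=\{1,\ldots,M\}$, $\|v\|_B^2=v^TBv$, and $\one$ is the all-ones vector.
The standard normal distribution function and density are $\Phi$ and $\varphi$.

\section{Related Work}
\label{sec:related}
The closest statistical results are those of Krishnamurthy~\cite{krishnamurthy} and of T\'anczos and Castro~\cite{tanczos}.
Both show that, under symmetry, uniform sensing optimizes a bound on the risk, and so is optimal at the level of rates.
In classical design theory the criterion is chosen to be a concave function of the information matrix.
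Group averaging and the Kiefer--Wolfowitz equivalence theorem then identify optimal designs~\cite{kiefer,pukelsheim}.
Sections~\ref{ssec:symmetry} and~\ref{ssec:compute} follow that template.
The new ingredient is that the minimax probability of recovery is, after a monotone transformation, such a criterion.

In communication theory, Payar\'o and Palomar~\cite{payaro} prove that the mutual information of a Gaussian vector channel is concave in the power allocation.
For error probabilities, the convexity results we know concern one scalar signal-to-noise ratio.
Loyka, Kostina and Gagnon~\cite{loyka} show that the error of the MLE is convex in that ratio in dimension at most two, and above a threshold in higher dimension.
Tillich and Z\'emor~\cite{tillich} use Gaussian isoperimetry to control how fast it falls.
A scalar change only dilates the decision regions of the MLE, whereas a change of design alters their shapes.

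Exact comparisons between differently shaped signal sets have proved difficult.
The weak simplex conjecture, that the regular simplex minimizes the average error among equal-energy signals, was settled only recently by Mulgund~\cite{mulgund}; see also~\cite{su} for the equality cases.
That theorem compares each signal set with one extremal set, which a design for a prescribed family usually cannot produce.
Steiner~\cite{steiner} disproved the version with an average energy constraint, and Proposition~\ref{prop:sharp}(c) uses his idea of spending all the energy on very few signals.

Our proof uses two theorems of convex geometry: Ehrhard's inequality~\cite{ehrhard} and the Hodge--Riemann relations of McMullen~\cite{mcmullen}, in the form given by Timorin~\cite{timorin}.
We also borrow a method from that subject, which goes back to Hilbert and Alexandrov.
One shows, using an inequality on each facet, that a quadratic form cannot degenerate, and then finds its signature by deformation.
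The eigenvalue inequality in Lemma~\ref{lem:Q} is in the spirit of Shenfeld and van Handel~\cite{shenfeld}.
The reversal of sign between Lemmas~\ref{lem:hr} and~\ref{lem:Q} parallels the theory of coconvex bodies~\cite{khovanskii}.

\section{Main Results}
\label{sec:results}
We state the concavity theorem first, and then its consequences for symmetric and for general families.
All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Convexity of the Minimax Risk}
The theorem tracks each hypothesis separately and measures success on the Gaussian quantile scale.

\begin{definition}
A vector $z\in\RR^M$ is \textbf{attainable} under $B$ if some estimator $T$ satisfies $\PP_{j,B}[T(y)=j]\ge\Phi(z_j)$ for all $j\in[M]$.
The \textbf{margin} of $B$ is $\zeta(B)=\Phi^{-1}(1-\Rcal(B))$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $\Vcal$ be any finite family, let $B_0,B_1$ be matrix designs, and let $t\in[0,1]$.
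If $z^0$ is attainable under $B_0$ and $z^1$ is attainable under $B_1$, then $(1-t)z^0+tz^1$ is attainable under $(1-t)B_0+tB_1$.
In particular,
\begin{align*}
\zeta\big((1-t)B_0+tB_1\big)\ \ge\ (1-t)\,\zeta(B_0)+t\,\zeta(B_1).
\end{align*}
\end{theorem}

We have $\Rcal=\Phi(-\zeta)$, and $x\mapsto\Phi(-x)$ is strictly decreasing on $\RR$ and convex on $[0,\infty)$.
This answers the question in the introduction.

\begin{corollary}
\label{cor:convex}
For every family and every $\delta$, the set $\{B:\Rcal(B)\le\delta\}$ is convex.
On $\{B:\Rcal(B)\le1/2\}$ the function $\Rcal$ is convex.
Every local minimizer of $\Rcal$ over a convex set of designs is a global minimizer.
\end{corollary}

The quantile scale, the constant $1/2$ and the worst-case criterion are all essential.

\begin{proposition}
\label{prop:sharp}
\begin{enumerate}
\item[(a)] Let $\psi:(0,1)\to\RR$ be continuous and nondecreasing. Then $\psi(1-\Rcal(B))$ is concave on $\RR^d_+$ for all families if and only if $\psi\circ\Phi$ is concave.
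\item[(b)] For each $\delta>1/2$ there is a family for which $\Rcal$ is not convex on $\{B\in\RR_+^d:\Rcal(B)\le\delta\}$.
\item[(c)] Let $\Vcal=\{e_1,\ldots,e_d\}$ and fix $\tau$. For large $d$, the optimal \emph{average} error is smaller under each design $\tau e_i$ than under their mean, the uniform design.
\end{enumerate}
\end{proposition}

We briefly describe the proof of Theorem~\ref{thm:main}.
Bayes rules have polyhedral decision regions.
If $B_1$ is a multiple of $B_0$, corresponding facets are parallel, the Minkowski averages of the regions have disjoint interiors, and Ehrhard's inequality suffices.
For general designs the averaged regions overlap and do not define an estimator.

We therefore work with second derivatives.
A change of design acts on the Bayes success probability as a second-order differential operator in the logarithms of the prior weights.
Its second variation involves the square of that operator, and such squares are what the Hodge--Riemann relations control.
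We transfer these relations from polytopes to the Gaussian measure of each decision region.
A first deformation argument then gives concavity on the logarithmic scale.
A second one, driven by Ehrhard's inequality, moves from the logarithm to $\Phi^{-1}$.

\subsection{Minimax-Optimal Designs}
\label{ssec:symmetry}
Convexity lets symmetry certify a design, just as it certifies the MLE in~\cite{krishnamurthy}.

\begin{theorem}
\label{thm:symmetry}
Let $\Gamma$ be a finite group of orthogonal matrices with $U\Vcal=\Vcal$ for all $U\in\Gamma$.
For any matrix design $B$, the average $\bar B=|\Gamma|^{-1}\sum_{U\in\Gamma}U^TBU$ satisfies $\Rcal(\bar B)\le\Rcal(B)$.
Consequently, for every $\tau$:
\begin{enumerate}
\item[(a)] If $\Gamma$ consists of permutation matrices and is transitive on the coordinates, then the uniform design $(\tau/d)\one$ attains $\Rcal(\Vcal,\tau)$. If $\Gamma$ is also transitive on $\Vcal$, it does so with the MLE.
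\item[(b)] If $\Gamma$ acts irreducibly on $E=\operatorname{span}\{v_j-v_k\}$, then $\tau/\dim E$ times the orthogonal projection onto $E$ is optimal among matrix designs of trace at most $\tau$.
\end{enumerate}
\end{theorem}

\subsection{Certifying and Computing a Design}
\label{ssec:compute}
Say that $B$ \textbf{separates} $\Vcal$ if $\|v_j-v_k\|_B>0$ for all $j\ne k$.
For such a design there is a unique prior $\pi$ whose maximum a posteriori (MAP) rule has the same error under every hypothesis, and this rule is minimax.
Let $I_{jk}$ be the common boundary of its decision regions for $j$ and $k$, and let $f_{j,B}$ be the density of $\PP_{j,B}$.
With $\mathcal H^{d-1}$ denoting surface measure, define
\begin{align}
w_{jk}=\frac{\pi_j}{\|v_j-v_k\|_B}\int_{I_{jk}}f_{j,B}\,d\mathcal H^{d-1},
\qquad
\gamma_i=\sum_{j<k}w_{jk}\,\big(v_j(i)-v_k(i)\big)^2 .
\label{eq:weights}
\end{align}

\begin{proposition}
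\label{prop:certificate}
Suppose $B\in\RR^d_+$ separates $\Vcal$ and $\|B\|_1=\tau$.
Then $B$ attains $\Rcal(\Vcal,\tau)$ if and only if $\gamma_i=\max_l\gamma_l$ whenever $B(i)>0$.
In all cases,
\begin{align*}
\Phi^{-1}\big(1-\Rcal(\Vcal,\tau)\big)-\zeta(B)\ \le\ \frac{\tau\max_i\gamma_i-\sum_iB(i)\gamma_i}{2\varphi(\zeta(B))}.
\end{align*}
\end{proposition}

This has the same shape as the certificate for the SEDF in~\cite{krishnamurthy}.
There, a pair of hypotheses is weighted by an exponential of its squared distance.
Here it is weighted by the Gaussian mass of the boundary along which the two are confused.

An almost optimal design can also be found efficiently.
As with minimizing the SEDF, the input is the full list $\Vcal$.
We count arithmetic operations, evaluations of elementary functions and draws of uniform or normal variables at unit cost.

\begin{proposition}
\label{prop:algorithm}
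Given $\Vcal$, $\tau$ and $\epsilon>0$, a randomized algorithm running in time $\operatorname{poly}(M,d,1/\epsilon)$ returns $\hat B\in\RR^d_+$ with $\|\hat B\|_1\le\tau$ and $\EE\,\Rcal(\hat B)\le\Rcal(\Vcal,\tau)+\epsilon$.
\end{proposition}

\section{Examples}
\label{sec:examples}
We revisit the four examples of~\cite{krishnamurthy} and add two more.
The parameter $\mu>0$ is the signal strength.

\subsection{$k$-sets}
Here $\Vcal=\{\mu\one_S:S\subset[d],\ |S|=k\}$ with $1\le k<d$.

\begin{corollary}
\label{cor:ksets}
For all $d,k,\mu,\tau$, uniform sampling with the MLE is optimal, and
\begin{align*}
\Rcal(\Vcal,\tau)=1-k\int_{\RR}\varphi(x)\,\Phi(-x)^{k-1}\,\Phi\big(x+\mu\sqrt{\tau/d}\big)^{d-k}\,dx .
\end{align*}
If $B$ majorizes $B'$, then $\Rcal(B')\le\Rcal(B)$.
The optimal risk over matrix designs is given by the same formula with $\tau/(d-1)$ in place of $\tau/d$.
\end{corollary}

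Thus evening out the energy between two coordinates never hurts.
Arbitrary non-interactive linear measurements are worth exactly a factor $d/(d-1)$ in the budget.

\subsection{Biclusters and Hierarchical Clustering}
The bicluster family consists of the $d\times d$ matrices $\mu\one_S\one_{S'}^T$ with $|S|=|S'|=k$.
The hierarchical clustering family has one coordinate for each pair of $n$ objects, and one vector for each balanced binary hierarchy with a given smallest cluster size.
The entry at a pair is $\mu$ times the number of clusters containing it.

\begin{corollary}
\label{cor:clusters}
In both problems, uniform sampling with the MLE attains $\Rcal(\Vcal,\tau)$ for all values of the parameters.
\end{corollary}

The non-interactive baseline, against which interactive methods for these problems are measured~\cite{krishnamurthy,tanczos}, is therefore the risk of one explicit procedure.

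\subsection{Stars}
Take a connected graph with at least three vertices.
The coordinates are its edges, and $v_j$ is $\mu$ times the indicator of the edges at vertex $j$.

\begin{corollary}
\label{cor:stars}
Some optimal design is constant on each edge orbit of the automorphism group.
In particular, uniform sampling is optimal on every edge-transitive graph.
\end{corollary}

This includes unbalanced complete bipartite graphs, whose degrees can be very unequal.
So unequal degrees alone do not produce the gains from non-uniform sampling seen in the simulations of~\cite{krishnamurthy}.

\subsection{Linear Codes}
For a linear code $C\subset\mathbb F_2^d$, let $\Vcal=\{\mu((-1)^{x_1},\ldots,(-1)^{x_d}):x\in C\}$.
A design allocates power to the symbols.
In this example the worst-case and average errors of the MLE coincide for every $B\in\RR^d_+$, so our results apply to the usual figure of merit.

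\begin{corollary}
\label{cor:codes}
For every binary linear code on the Gaussian channel, the maximum likelihood block error probability is convex in the power allocation on the set where it is at most $1/2$.
If the automorphism group is transitive, as for cyclic and Reed--Muller codes, equal power is optimal at every signal-to-noise ratio.
\end{corollary}

\subsection{A Family on Which the SEDF Misleads}
Let $\Vcal_N\subset\RR^{N+1}\times\RR^N$ be the Cartesian product of
\begin{align*}
\big\{\sqrt{(N+1)/2}\;e_i:i\in[N+1]\big\}
\qquad\text{and}\qquad
\{0\}\cup\big\{\sqrt N e_i:i\in[N]\big\}.
\end{align*}
Under uniform sampling the two factors have the same SEDF, but the first needs twice as much energy as the second.

\begin{proposition}
\label{prop:surrogate}
Let $\tau=7\log N$ and $N\to\infty$.
Then $\Rcal(\Vcal_N,\tau)\to0$.
The design of budget $\tau$ that minimizes $W(\Vcal_N,\alpha,B)$ is unique and independent of $\alpha$, and its minimax risk tends to one.
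\end{proposition}

\section{Discussion}
Non-interactive design for structured normal means is a convex problem under its original criterion, with no surrogate and no asymptotics.
The standard tools of optimal design therefore apply to the minimax probability of error.

Several questions remain.
We have not shown that optimal designs are unique up to the pairwise distances they induce.
Our algorithm is polynomial in $M$, which is exponentially large for many combinatorial families.
Finally, the proof uses that each hypothesis has a single correct answer with a convex decision region.
We do not know which other losses, such as the Hamming loss, admit a comparable theorem.

\appendix
\section{Proofs}
\label{sec:proofs}
An \emph{operator} means a linear differential operator with constant real coefficients, possibly with a term of order zero.
We use three published results.

\begin{fact}[Ehrhard~\cite{ehrhard}]
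\label{fact:ehrhard}
For a Gaussian vector $X$ with nonsingular covariance, the function $K\mapsto\Phi^{-1}(\PP[X\in K])$ is concave under Minkowski combinations of convex sets whose probabilities lie in $(0,1)$.
\end{fact}

\begin{fact}[Brascamp and Lieb~\cite{brascamp}]
\label{fact:bl}
A probability density proportional to $e^{-U}$ on $\RR^n$, with $U$ smooth and $\nabla^2U\succ0$, has covariance matrix at most $\EE[(\nabla^2U)^{-1}]$.
\end{fact}

\begin{fact}[McMullen~\cite{mcmullen}, Timorin~\cite{timorin}]
\label{fact:hr}
Let $P(h)=\{u\in\RR^N:\langle\omega_i,u\rangle\le h_i\text{ for all }i\}$ with $N\ge4$.
Suppose $P(h^0)$ is a polytope with nonempty interior, each of whose vertices lies on exactly $N$ of the hyperplanes.
Near $h^0$ the volume of $P(h)$ is a homogeneous polynomial $\Vol(h)$ of degree $N$.
If $L$ is a homogeneous operator of order two with $\nabla(L\Vol)(h^0)=0$, then $L^2\Vol(h^0)\ge0$.
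\end{fact}

Fact~\ref{fact:hr} is the Hodge--Riemann relation in degree two.
With $\ell=\sum_ih^0_i\partial_i$, it is usually stated as: $\ell^{N-3}L\Vol=0$ implies $\ell^{N-4}L^2\Vol\ge0$.
The two forms agree because $\ell^rf=r!\,f(h^0)$ for homogeneous $f$ of degree $r$.
Redundant inequalities do not enter $\Vol$ and are harmless.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: Gaussian orthant probabilities.}
Let $X\sim\Ncal(0,\Sigma)$ in $\RR^n$ with $\Sigma\succ0$.
Define
\begin{align*}
F(b)=\PP[X_i\le b_i\text{ for all }i],
\qquad
\Lambda=\begin{pmatrix}F&\nabla F^T\\ \nabla F&\nabla^2F\end{pmatrix}.
\end{align*}
In this step all quantities are evaluated at a fixed point $b$.

\begin{lemma}
\label{lem:hr}
The matrix $\Lambda$ is invertible.
If $L$ is an operator of order at most two and $r=(LF,L\nabla F)$, then
\begin{align*}
L^2F\ge r^T\Lambda^{-1}r .
\end{align*}
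\end{lemma}

\begin{proof}
\emph{Invertibility.}
Choose $\epsilon>0$ with $\Sigma_0=\Sigma-\epsilon^2I\succ0$.
Then $F(b)=\int\prod_i\Phi(x_i/\epsilon)\,\varphi_{\Sigma_0}(b-x)\,dx$, where $\varphi_{\Sigma_0}$ is the $\Ncal(0,\Sigma_0)$ density.
Hence $\nabla^2\log F=\Sigma_0^{-1}C\Sigma_0^{-1}-\Sigma_0^{-1}$, where $C$ is the covariance of the density proportional to the integrand.
Since $(\log\Phi)''<0$, Fact~\ref{fact:bl} gives $C\prec\Sigma_0$.
So the Schur complement $F\,\nabla^2\log F$ of $\Lambda$ is negative definite, and $\Lambda$ is invertible.

\emph{Reduction to $r=0$.}
Let $L_1$ be the operator of order at most one with coefficient vector $\Lambda^{-1}r$, and let $L_0=L-L_1$.
At $b$ we have $L_0F=0$ and $L_0\nabla F=0$, so $L_0L_1F=0$.
Thus $L^2F=L_0^2F+r^T\Lambda^{-1}r$.
It remains to prove that $L^2F\ge0$ when $r=0$.

\emph{Approximation by polytopes.}
Choose $\theta_0,\ldots,\theta_n\in\RR^n$ with $\sum_i\theta_i=0$ and $\sum_i\theta_i\theta_i^T=\Sigma^{-1}$; a linear image of a regular simplex will do.
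For a large integer $m$, let $H$ be the space of vectors in $\RR^{m(n+1)}$ with zero sum.
Its dimension is $N=m(n+1)-1$.
Split the coordinates into $n+1$ blocks of size $m$, and let $\bar u_i$ be the average of $u$ on block $i$.
The equations $\langle\theta_i,x(u)\rangle=\sqrt m\,\bar u_i$ define a linear map $x:H\to\RR^n$.
Put
\begin{align*}
P_m(s,b)=\{u\in H: u\ge-s\one,\ x(u)\le b\},
\end{align*}
and let $U_m(s,b)$ be its volume divided by the volume of the simplex $\{u\in H:u\ge-\one\}$.

If $u$ is uniform on this simplex, then $((1+\bar u_i)/(n+1))_i$ is Dirichlet$(m,\ldots,m)$.
So $x(u)$ has density proportional to $\chi(x/\sqrt m)^{m-1}$ on $\sqrt mK$.
Here $\chi(y)=\prod_i(1+\langle\theta_i,y\rangle)$, and $K$ is the compact set on which all factors are nonnegative.
We have
\begin{align*}
\log\chi(y)=-\tfrac12y^T\Sigma^{-1}y+O(\|y\|^3)\ \text{ near }0,
\qquad
\chi(y)\le e^{-\beta\|y\|^2}\ \text{ on }K
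\end{align*}
for some $\beta>0$.
Hence the unnormalized density and its derivatives converge pointwise to those of $\exp(-x^T\Sigma^{-1}x/2)$.
Since $\nabla\chi(0)=0$, every derivative of $\chi(x/\sqrt m)$ of order one to four is $O((1+\|x\|)/m)$ on $\sqrt mK$.
For $m\ge10$ the unnormalized density is therefore $C^4$ on $\RR^n$, with derivatives up to order four bounded by a constant times $(1+\|x\|)^4e^{-\beta\|x\|^2/2}$.
By dominated convergence, $U_m(1,\cdot)\to F$ uniformly, together with all derivatives up to order four.

Any $N$ facet normals of the simplex are linearly independent, and its $N+1$ facet hyperplanes have no common point.
So, for $b'$ outside finitely many affine hyperplanes, no $N+1$ of the hyperplanes defining $P_m(1,b')$ meet.
Choose such points $b_m\to b$.
For large $m$ the polytope $P_m(1,b_m)$ has positive volume, so Fact~\ref{fact:hr} applies to it.
In particular, $U_m$ is a homogeneous polynomial of degree $N$ near $(1,b_m)$.

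\emph{Passing to the limit.}
Write $L=L_2+c\cdot\nabla+c_0$ with $L_2$ homogeneous of order two.
The condition $r=0$ says that $\Lambda(c_0,c)=-(L_2F,L_2\nabla F)$.
Set
\begin{align*}
\ell_m=\frac{\partial_s+b_m\cdot\nabla_b}{N},
\qquad
L^{(m)}=L_2+\ell_m\,c^{(m)}\cdot\nabla_b+c_0^{(m)}\ell_m^2 .
\end{align*}
If $f$ is homogeneous of degree $N-i$ and $i+j\le4$, then $\ell_m^jf=(1+O(1/N))f$ at $(1,b_m)$ by Euler's identity.
So the conditions
\begin{align*}
L^{(m)}U_m=0,\qquad\nabla_bL^{(m)}U_m=0\qquad\text{at }(1,b_m)
\end{align*}
form a linear system for $(c_0^{(m)},c^{(m)})$ that converges to the invertible system for $(c_0,c)$.
For large $m$ it has a solution, and these solutions tend to $(c_0,c)$.
Euler's identity then also gives $\partial_sL^{(m)}U_m=0$ at $(1,b_m)$.

Every change in the $N+1+n$ right-hand sides of $P_m$ is uniquely the sum of a translation and a change of $(s,b)$.
Volume is invariant under translations, so the full gradient in Fact~\ref{fact:hr} vanishes.
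Hence $(L^{(m)})^2U_m(1,b_m)\ge0$, and letting $m\to\infty$ gives $L^2F(b)\ge0$.
\end{proof}

For $p=\Phi(z)$ define $\kappa(p)=z/\varphi(z)$.
Along any smooth path,
\begin{align}
\varphi(z)\,z''=p''+\kappa(p)\,p'^2 .
\label{eq:chain}
\end{align}
Also $1+p\,\kappa(p)>0$, because $\varphi(z)+z\Phi(z)=\int_{-\infty}^z\Phi>0$.

\begin{lemma}
\label{lem:ehr}
Let $p=F(b)$ and $\kappa=\kappa(p)$.
If $L$ has order at most two and $L\nabla F=0$ at $b$, then
\begin{align*}
L^2F\ge\frac{\kappa}{1+\kappa p}\,(LF)^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $(c_0,c)=\Lambda^{-1}(LF,0)$ and $s=c\cdot\nabla F$.
Then $LF=c_0p+s$ and $c_0\nabla F+\nabla^2F\,c=0$, and Lemma~\ref{lem:hr} gives $L^2F\ge c_0\,LF$.
By Fact~\ref{fact:ehrhard}, $\Phi^{-1}\circ F$ is concave.
So~\eqref{eq:chain} yields
\begin{align*}
0\ge c^T\nabla^2F\,c+\kappa s^2=-c_0s+\kappa s^2 .
\end{align*}
With $\eta=c_0-\kappa s$, this says $s\eta\ge0$.
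Therefore
\begin{align*}
(1+\kappa p)\,c_0\,LF-\kappa(LF)^2=\eta\,LF=p\eta^2+(1+\kappa p)\,s\eta\ge0,
\end{align*}
which proves the claim.
\end{proof}

\paragraph{Step 2: The Bayes value.}
Write $x_j=B^{1/2}v_j$ and $D_{jk}=\|x_j-x_k\|^2$, so that $D$ is linear in $B$.
Let $\Dcal\subset\RR^{\binom M2}$ be the set of squared distance matrices of $M$ points in Euclidean spaces of any dimension.
Let $\Dcal^\circ$ be the subset arising from affinely independent points.
Taking the Gram matrix of $(x_k-x_1)_{k>1}$ identifies $\Dcal$ linearly with the positive semidefinite cone, and $\Dcal^\circ$ with its interior.
In Steps 2--4 we assume $D\in\Dcal^\circ$.

For $a\in\RR^M$, let $p_j(D,a)$ be the success probability under hypothesis $j$ of the MAP rule with prior weights $e^{a_k}$.
Then
\begin{align}
p_j=\PP\big[\langle g,x_k-x_j\rangle\le b^j_k\text{ for all }k\ne j\big]=F_j(b^j),
\qquad b^j_k=a_j-a_k+\tfrac12D_{jk}.
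\label{eq:cell}
\end{align}
Here $F_j$ is the orthant probability with positive definite covariance $\big((D_{jk}+D_{jl}-D_{kl})/2\big)_{k,l\ne j}$.
So $p_j$ is smooth in $(D,a)$, lies in $(0,1)$, and is unchanged when a multiple of $\one$ is added to $a$.
The Bayes value is
\begin{align}
G(D,a)=\EE\max_j\exp\big(a_j+\langle g,x_j\rangle-\tfrac12\|x_j\|^2\big)=\sum_jw_j,
\qquad w_j=e^{a_j}p_j .
\label{eq:G}
\end{align}
Write $\partial_j=\partial/\partial a_j$.
Differentiating~\eqref{eq:G} and then~\eqref{eq:cell} gives
\begin{align*}
\partial_jG=w_j,
\qquad
w_{jk}:=-\partial_j\partial_kG=e^{a_j}\frac{\partial F_j}{\partial b_k}(b^j)>0\quad(j\ne k).
\end{align*}
Thus $\nabla_a^2G=\Omega+A$, where $\Omega=\operatorname{diag}(w_j)$ and $(Au)_j=\sum_{k\ne j}w_{jk}(u_j-u_k)$.
The matrix $A$ is positive semidefinite with kernel $\RR\one$.

We also have
\begin{align}
\frac{\partial G}{\partial D_{jk}}=-\tfrac12\,\partial_j\partial_kG .
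\label{eq:heat}
\end{align}
To see this, translate the points, in one more dimension if necessary, so that their Gram matrix is nonsingular.
Increasing its $(j,k)$ and $(k,j)$ entries by $t$ decreases $D_{jk}$ by $2t$ and changes no other distance or norm.
By Plackett's identity~\cite{plackett}, the derivative of a Gaussian density in that covariance entry is its mixed second derivative in coordinates $j$ and $k$.
Applying this in~\eqref{eq:G} gives~\eqref{eq:heat}.

Fix a direction $\xi=(h,c)$ in $(D,a)$-space, and let primes denote derivatives along the straight line in that direction.
By~\eqref{eq:heat}, this differentiation acts on $G$ and on all its $a$-derivatives as the operator
\begin{align*}
L_\xi=-\tfrac12\sum_{j<k}h_{jk}\,\partial_j\partial_k+\sum_jc_j\partial_j .
\end{align*}
Now hold $D$ fixed and consider functions of $a$ of the form $e^{a_j}f(b^j)$.
For $k\ne j$, the operator $\partial_k$ acts on $f$ as $-\partial/\partial b_k$, while $\partial_j$ acts as $1+\sum_{k\ne j}\partial/\partial b_k$.
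So $L_\xi$ acts on $f$ as an operator $L_j$ of order at most two, and
\begin{align}
w_j'=e^{a_j}L_jF_j,
\qquad
(w_{jk}')_{k\ne j}=e^{a_j}L_j\nabla F_j,
\qquad
w_j''=e^{a_j}L_j^2F_j .
\label{eq:dictionary}
\end{align}
Finally, from $e^{a_j}p_j'=w_j'-c_jw_j$ and~\eqref{eq:heat},
\begin{align}
\sum_je^{a_j}p_j'=\tfrac12\sum_{j<k}h_{jk}w_{jk},
\qquad\text{and}\qquad
e^{a_j}p_j'=(Ac)_j\ \text{ if }h=0 .
\label{eq:first}
\end{align}

\paragraph{Step 3: Deforming the family.}
Since $\Omega+A\succ0$, for each $h$ the quantity $G''=L_{(h,c)}^2G$ has a unique minimizer $c=c(h)$.
It is linear in $h$ and is characterized by $w_j'=0$ for all $j$.
Let $Q(h)$ be the minimum value.
This is a quadratic form in $h$ that depends continuously on $(D,a)$.

\begin{lemma}
\label{lem:Q}
The form $Q$ is negative definite at every point of $\Dcal^\circ\times\RR^M$.
\end{lemma}

\begin{proof}
Take derivatives along $(h,c(h))$.
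Because all $w_j'$ vanish, the bilinear form of $Q$ is
\begin{align*}
Q(h,\tilde h)=L_{(h,c(h))}L_{(\tilde h,c(\tilde h))}G=\tfrac12\sum_{j<k}\tilde h_{jk}\,w_{jk}' .
\end{align*}
Let $\lambda$ be the largest eigenvalue of $Q$, and let $h$ be a corresponding eigenvector with $\sum_{j<k}h_{jk}^2=1$.
Then $w_{jk}'=2\lambda h_{jk}$.
Apply Lemma~\ref{lem:hr} to each $F_j$, with matrix $\Lambda_j$, and use~\eqref{eq:dictionary}:
\begin{align*}
\lambda=G''=\sum_jw_j''\ \ge\ -\sum_je^{-a_j}\|\Lambda_j^{-1}\|\sum_{k\ne j}(w_{jk}')^2\ \ge\ -C\lambda^2 .
\end{align*}
Here $C=8\max_je^{-a_j}\|\Lambda_j^{-1}\|$ is positive and continuous in $(D,a)$.
So the continuous function $C\lambda$ takes no value in $(-1,0)$.
As $\Dcal^\circ\times\RR^M$ is connected, it suffices to find one point where $\lambda<0$.

Take $x_j=\sigma e_j$ and put $f(t)=\Phi(t/\sigma)$.
Then
\begin{align*}
G=e^{-\sigma^2/2}\int_\RR e^t\Big(1-\prod_jf(t-a_j)\Big)dt .
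\end{align*}
At $a=0$, the form $h\mapsto-4e^{\sigma^2/2}L_{(h,0)}^2G$ has a matrix indexed by pairs $\{j,k\}$.
Its entries are
\begin{align*}
\int e^t(f'')^2f^{M-2}dt,\qquad
\int e^tf''(f')^2f^{M-3}dt,\qquad
\int e^t(f')^4f^{M-4}dt,
\end{align*}
according as the two pairs coincide, share one index, or are disjoint.
We have $f'(t)=\varphi(t/\sigma)/\sigma$ and $f''(t)=-tf'(t)/\sigma^2$.
Let $\sigma\to\infty$ with $M$ fixed.
Restricting to $t\in[\sigma^2/2,\sigma^2/2+1]$ shows that the first integral is at least a constant times $\sigma^{-2}e^{\sigma^2/4}$.
Bounding $f\le1$ and completing the square shows that the other two are $O(e^{\sigma^2/6})$ and $O(e^{\sigma^2/8})$.
For large $\sigma$ the matrix is thus positive definite, and $Q(h)\le L_{(h,0)}^2G<0$ for all $h\ne0$.
\end{proof}

\paragraph{Step 4: Deforming the scale.}
For $s\in[0,1]$ define the quadratic form
\begin{align*}
q_s(\xi)=\sum_je^{a_j}\big(p_j''+\kappa_j\,p_j'^2\big),
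\qquad
\kappa_j=-\frac{1-s}{p_j}+s\,\kappa(p_j).
\end{align*}
The direction $(0,\one)$ lies in the kernel of every $q_s$.

\begin{lemma}
\label{lem:q}
At every point of $\Dcal^\circ\times\RR^M$, we have $q_1(\xi)\le0$ for all $\xi$.
\end{lemma}

\begin{proof}
First take $s=0$.
Since $\log w_j-\log p_j=a_j$ is linear along the line,
\begin{align*}
q_0(\xi)=\sum_jw_j(\log w_j)''=G''-\sum_j\frac{(w_j')^2}{w_j}.
\end{align*}
Write $c=c(h)+u$.
Then $G''=Q(h)+u^T(\Omega+A)u$ and $(w_j')_j=(\Omega+A)u$, so
\begin{align*}
q_0(\xi)=Q(h)-u^TAu-u^TA\Omega^{-1}Au .
\end{align*}
By Lemma~\ref{lem:Q}, $q_0(\xi)<0$ unless $\xi$ is a multiple of $(0,\one)$.

Suppose that $q_1$ takes a positive value.
The maximum of $q_s$ over unit vectors orthogonal to $(0,\one)$ is continuous in $s$, so it vanishes at some $s\in(0,1)$.
For this $s$ the form $q_s$ is negative semidefinite, and its kernel contains some $\xi=(h,c)$ that is not a multiple of $(0,\one)$.

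Write the first identity in~\eqref{eq:first} for another direction $\tilde\xi=(\tilde h,\tilde c)$, and differentiate it along $\xi$.
This expresses the bilinear form of $q_s$ as
\begin{align}
0=q_s(\xi,\tilde\xi)=\tfrac12\sum_{j<k}\tilde h_{jk}\,w_{jk}'-\sum_j(c_j-\kappa_jp_j')\,e^{a_j}\partial_{\tilde\xi}\,p_j .
\label{eq:kernel}
\end{align}
When $\tilde h=0$, the vector $(e^{a_j}\partial_{\tilde\xi}\,p_j)_j=A\tilde c$ ranges over $\one^\perp$.
So $c_j-\kappa_jp_j'$ does not depend on $j$.
Adding a multiple of $(0,\one)$ to $\xi$ keeps it in the kernel and leaves each $p_j'$ unchanged, so we may assume $c_j=\kappa_jp_j'$ for all $j$.
Then~\eqref{eq:kernel} gives $w_{jk}'=0$ for all $j\ne k$.
By~\eqref{eq:dictionary},
\begin{align*}
L_j\nabla F_j=0,\qquad
L_jF_j=(1+\kappa_jp_j)\,p_j',\qquad
L_j^2F_j=p_j''+2c_jp_j'+c_j^2p_j .
\end{align*}
Since $0<s<1$, we have $-1/p_j<\kappa_j<\kappa(p_j)$.
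Lemma~\ref{lem:ehr} now gives
\begin{align*}
p_j''+\kappa_jp_j'^2
=L_j^2F_j-\frac{\kappa_j}{1+\kappa_jp_j}(L_jF_j)^2
\ \ge\ \left(\frac{\kappa(p_j)}{1+\kappa(p_j)p_j}-\frac{\kappa_j}{1+\kappa_jp_j}\right)(L_jF_j)^2 .
\end{align*}
The bracket is positive, because $x/(1+xp_j)$ is strictly increasing for $x>-1/p_j$.
As $q_s(\xi)=0$, every $L_jF_j$ vanishes, and hence so does every $p_j'$.
But then $q_0(\xi)=q_s(\xi)=0$, a contradiction.
\end{proof}

\paragraph{Step 5: From second derivatives to convexity.}
For points $x_1,\ldots,x_M$ with squared distances $D\in\Dcal$, let $\Pcal(D)$ be the set of $p\in[0,1]^M$ such that some estimator succeeds with probability at least $p_j$ under each hypothesis $j$.
This set is convex and closed downward.
It is compact by weak-$*$ compactness of the set of randomized rules.
By separation, it consists of those $p\in[0,1]^M$ with $\sum_je^{a_j}p_j\le G(D,a)$ for all $a$, where $G$ is the expectation in~\eqref{eq:G}.
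That expectation depends on the points only through $D$, and is continuous on $\Dcal$.
So $\Pcal(D)$ is well defined, and the set $\{(D,p):p\in\Pcal(D)\}$ is closed.

For $z\in\RR^M$ put
\begin{align*}
m(D,z)=\max\big\{m\in\RR:(\Phi(z_j+m))_j\in\Pcal(D)\big\}.
\end{align*}
This is finite, since $\Pcal(D)$ contains $\one/M$ and does not contain $\one$.
The vector $z$ is attainable exactly when $m(D,z)\ge0$, and $\zeta=m(D,0)$.

Suppose the points are distinct.
The boundary point $(\Phi(z_j+m(D,z)))_j\in(0,1)^M$ of $\Pcal(D)$ has a nonzero supporting vector $\pi\ge0$, and any estimator attaining it is Bayes for $\pi$.
If $\pi_j=0$, that estimator would almost never output $j$, so $\pi>0$.
Ties have probability zero, so the estimator is the MAP rule.
With $a=\log\pi$ we obtain
\begin{align}
\Phi^{-1}(p_j(D,a))=z_j+m\qquad\text{for all }j,
\label{eq:equalizer}
\end{align}
where $m=m(D,z)$.
Conversely, any solution $(a,m)$ of~\eqref{eq:equalizer} has $m=m(D,z)$, since a Bayes rule cannot be improved under all hypotheses at once.

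Now let $D\in\Dcal^\circ$ and put $\nu_j=e^{a_j}\varphi(z_j+m)$.
By~\eqref{eq:first}, a variation $(c,\dot m)$ of $(a,m)$ is in the kernel of the linearization of~\eqref{eq:equalizer} only if $Ac=\dot m\,\nu$.
Summing coordinates gives $\dot m=0$, and then $c\in\RR\one$.
After normalizing $\sum_ja_j=0$, the implicit function theorem therefore provides smooth local solutions $(a,m)$.
Move $(D,z)$ along a straight line with $D'=h$.
Differentiate~\eqref{eq:equalizer} twice, multiply by $\nu_j$, and sum over $j$.
By~\eqref{eq:chain}, \eqref{eq:first} and Lemma~\ref{lem:q},
\begin{align*}
m''\sum_j\nu_j=q_1\big((h,a')\big)+\one^TAa''=q_1\big((h,a')\big)\le0 .
\end{align*}
Hence $m$ is concave on $\Dcal^\circ\times\RR^M$.

Finally, let $D_0,D_1\in\Dcal$ come from $B_0,B_1$.
Appending the extra coordinates $\sqrt{\epsilon/2}\,e_j$ to each $x_j$ replaces $D$ by $D+\epsilon\one\in\Dcal^\circ$.
Attainable vectors remain attainable, since an estimator can ignore these coordinates.
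By concavity of $m$, the vector $(1-t)z^0+tz^1$ is attainable at $(1-t)D_0+tD_1+\epsilon\one$.
Closedness lets us send $\epsilon\to0$.
The statement about margins is the case $z^i=\zeta(B_i)\one$.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
If $\psi\circ\Phi$ is concave and nondecreasing, then $\psi(1-\Rcal)=(\psi\circ\Phi)(\zeta)$ is concave by Theorem~\ref{thm:main}.
For the converse, take $\Vcal=\{e_1,\ldots,e_d\}$.
Let $Y_d$ be the maximum of $d-1$ independent standard normal variables, and let $m_d$ be its median.
Then $m_d\to\infty$ and $Y_d-m_d\to0$ in probability.
The designs $B_t=(m_d^2+2m_dt)\one$ are affine in $t$, and the MLE is minimax for them by symmetry.
So, for each $t\in\RR$,
\begin{align*}
1-\Rcal(B_t)=\PP\Big[g_1+\sqrt{m_d^2+2m_dt}>Y_d\Big]\longrightarrow\Phi(t).
\end{align*}
Concavity passes to pointwise limits, which proves (a).
Part (b) follows because $1-\Phi(t)$ is strictly concave for $t<0$ and is below $\delta$ near $t=0$.

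For (c), the optimal average success probability is $G(D,0)/d$.
Under $\tau e_i$,
\begin{align*}
G(D,0)=\EE\max\{1,e^{\sqrt\tau g_1-\tau/2}\}=2\Phi(\sqrt\tau/2)>1 .
\end{align*}
Under the uniform design, put $\rho=\sqrt{\tau/d}$ and $r=\sqrt{2\log d}$.
For large $d$ we have $\rho\le r$, and Jensen's inequality gives $G(D,0)\le\EE e^{\rho\max_ig_i}\le(de^{r^2/2})^{\rho/r}=e^{\rho r}\to1$.\qed

\subsection{Proof of Theorem~\ref{thm:symmetry}}
The designs $B$ and $U^TBU$ induce the same distances up to relabeling, so they have the same risk.
Corollary~\ref{cor:convex} gives $\Rcal(\bar B)\le\Rcal(B)$.
Also $\Rcal(B+B')\le\Rcal(B)$ for $B'\succeq0$, because $B+B'$ induces the same distances as two independent observations with designs $B$ and $B'$.

In (a), the average of a diagonal design is uniform and has the same budget.
If $\Gamma$ is transitive on $\Vcal$, then under the uniform design the MLE is a Bayes rule with constant risk, and so is minimax, as shown in~\cite{krishnamurthy}.
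In (b), the distances depend only on the compression of $\bar B$ to $E$.
This compression is symmetric and commutes with $\Gamma$, so its eigenspaces are invariant.
By irreducibility it is a multiple of the identity on $E$, and its trace is at most $\tau$.\qed

\subsection{Proof of Proposition~\ref{prop:certificate}}
Let $\Dcal^+$ be the set of $D\in\Dcal$ with all $D_{jk}>0$, and let $S(D)\ge1/M$ be the minimax success probability.
For $D\in\Dcal^+$, equation~\eqref{eq:equalizer} with $z=0$ provides a prior $\pi(D)$ whose MAP rule succeeds with probability $S(D)$ under every hypothesis.
If there were two such priors, each MAP rule would be Bayes for both, so the rules would agree almost everywhere.
The decision regions are polyhedra with nonempty interior, their adjacency graph is connected, and a common facet determines $\pi_j/\pi_k$.
So $\pi(D)$ is unique.

We claim that $\pi$, $S$ and the weights~\eqref{eq:weights} are continuous on $\Dcal^+$.
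Let $D_n\to D$, and pass to a subsequence along which $\pi(D_n)$ converges.
By~\eqref{eq:cell}, a zero coordinate in the limit would force some $p_j\to0$, which is impossible.
So the limit is a positive prior with equal success probabilities, and it must be $\pi(D)$.
This also gives $S(D_n)\to S(D)$.

Next, put $X_l=\langle g,x_l-x_j\rangle$.
The weight $w_{jk}$ is $\pi_j$ times the density of $X_k$ at $b^j_k$, times the conditional probability of the other constraints in~\eqref{eq:cell} given $X_k=b^j_k$.
In particular, it agrees on $\Dcal^\circ$ with the weight in Step~2.
The conditional probability converges unless, in the limit, some other $X_l$ equals $b^j_l$ almost surely under this conditioning.
In that case the affine scores of $j$, $k$ and $l$ agree on a hyperplane, so one of them is a convex combination of the other two.
That hypothesis would almost never be selected, contradicting $S(D)>0$.
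This proves the claim.

On $\Dcal^\circ$, the identity~\eqref{eq:first} with $e^{a}=\pi(D)$ gives $\partial S/\partial D_{jk}=w_{jk}/2$.
Let $\tilde B$ be any design, with distances $\tilde D$.
Integrate this formula along $(1-t)D+t\tilde D+\epsilon\one$ for small $t\ge0$, and let $\epsilon\to0$.
By the claim,
\begin{align*}
\frac{d}{dt}\Big|_{t=0^+}\zeta\big((1-t)B+t\tilde B\big)=\frac{\sum_i(\tilde B(i)-B(i))\gamma_i}{2\varphi(\zeta(B))}.
\end{align*}
By Theorem~\ref{thm:main}, this derivative is at least $\zeta(\tilde B)-\zeta(B)$.
That proves the stated bound and the sufficiency of the condition.
If the condition fails, the derivative is positive for $\tilde B=\tau e_i$ with $\gamma_i$ maximal, so $B$ is not optimal.\qed

\subsection{Proof of Proposition~\ref{prop:algorithm}}
Rescale $\Vcal$ so that $\tau=1$, and let $f=\log(1-\Rcal)$.
By Proposition~\ref{prop:sharp}(a), $f$ is concave on $\RR^d_+$.
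It is nondecreasing and takes values in $[-\log M,0]$.
An additive error $\epsilon$ in maximizing $f$ costs at most $\epsilon$ in risk.

\emph{Evaluation.}
Draw $y$ from the uniform mixture of the $\PP_{j,B}$, and let $r_j(y)\in[0,M]$ be the likelihood ratio of $\PP_{j,B}$ to this mixture.
By the description of $\Pcal(D)$ in Step~5,
\begin{align*}
1-\Rcal(B)=\min_\pi\EE\max_j\pi_jr_j(y),
\end{align*}
where $\pi$ ranges over priors.
The integrand is convex and $M$-Lipschitz in $\pi$, and is bounded by $M$.
By Hoeffding's inequality and a net over $\pi$, an average of $n$ samples has expected uniform error $O(M\sqrt{M\log n/n})$.
Minimize this average by the subgradient method, clip the result to $[1/M,1]$, and take its logarithm.
This estimates $f(B)$ with expected error $\eta$ in time $\operatorname{poly}(M,d,1/\eta)$.

\emph{Optimization.}
Let $f_\delta(B)=\EE f(B+\delta u)$ with $u$ uniform on $[0,1]^d$.
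This function is concave, and $f(B)\le f_\delta(B)\le f(B+\delta\one)$.
Its $i$th partial derivative is $\delta^{-1}$ times the expected change in $f(B+\delta u)$ as $u_i$ goes from $0$ to $1$.
So $2d$ evaluations give a gradient estimate with norm at most $\sqrt d\log M/\delta$ and bias at most $2\sqrt d\,\eta/\delta$.
Run $n$ steps of projected stochastic gradient ascent on $\{B\ge0:\|B\|_1\le1\}$.
The usual analysis shows that the averaged iterate $B$ maximizes $f_\delta$ up to an expected error
\begin{align*}
O\Big(\frac{\sqrt d}{\delta}\Big(\frac{\log M}{\sqrt n}+\eta\Big)\Big).
\end{align*}
Return the feasible design $\hat B=(B+\delta\one)/(1+d\delta)$.
Concavity between $0$ and $B+\delta\one$ gives $f(\hat B)\ge f_\delta(B)-d\delta\log M$.
Take $\delta=\epsilon/(2d\log M)$, and take $n$ and $1/\eta$ polynomially large.\qed

\subsection{Calculations for the Examples}
\textbf{$k$-sets.}
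The symmetric group is transitive on the coordinates and on $\Vcal$, so Theorem~\ref{thm:symmetry}(a) applies.
Under the uniform design the MLE selects the $k$ largest observations.
Conditioning on the smallest noise value within $S$ gives the formula.
A vector majorized by $B$ is a convex combination of permutations of $B$, so Corollary~\ref{cor:convex} gives the second claim.
Finally, the group acts irreducibly on $E=\one^\perp$, and the design in Theorem~\ref{thm:symmetry}(b) induces the same distances as $(\tau/(d-1))\one$.

\medskip\noindent
\textbf{Biclusters, hierarchies and stars.}
For biclusters, use independent permutations of the rows and columns.
For hierarchies, use permutations of the objects.
Each group is transitive on both the coordinates and the family.
For stars, apply Theorem~\ref{thm:symmetry} to the action of the graph automorphisms on the edges.

\medskip\noindent
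\textbf{Linear codes.}
The sign changes given by codewords act transitively on $\Vcal$ and commute with every diagonal design.
The MLE with uniform tie-breaking therefore has constant risk and is minimax.
So $\Rcal(B)$ is the block error probability, and Corollary~\ref{cor:convex} and Theorem~\ref{thm:symmetry}(a) apply.

\medskip\noindent
\textbf{Proof of Proposition~\ref{prop:surrogate}.}
Let $N\ge2$.
A minimizer of the SEDF uses the whole budget.
Fix a hypothesis whose first component has index $i$.
A change of $B$ that preserves all distances from this hypothesis must vanish on the second block and be a multiple of $2e_i-\one$ on the first.
If it is nonzero, it changes $\sum_lB(l)$.
So each sum in the definition of the SEDF is strictly convex on $\{\|B\|_1=\tau\}$, and so is their maximum.
The minimizer is thus unique, and by symmetry it is uniform within each block.

If the blocks receive total energies $t_1$ and $t_2$, spread uniformly, then
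\begin{align*}
1+W(\Vcal_N,\alpha,B)=(1+Ne^{-t_1/\alpha})(1+Ne^{-t_2/\alpha}).
\end{align*}
For every $\alpha$ this is minimized at $t_1=t_2=\tau/2$.
In the model~\eqref{eq:model}, the nonzero means in the two blocks are $\sqrt{t_1/2}$ and $\sqrt{t_2}$.
The largest of $N$ noise coordinates is $\sqrt{2\log N}+o_P(1)$.
At the SEDF minimizer the first mean is $\sqrt{1.75\log N}$.
The MLE, which is minimax for the first factor, then fails with probability tending to one, even if the second component is known.
With $t_1=4.5\log N$ and $t_2=2.5\log N$ instead, the means are $\sqrt{2.25\log N}$ and $\sqrt{2.5\log N}$.
Thresholding every coordinate at $\sqrt{2.1\log N}$ then succeeds with probability tending to one, uniformly over the hypotheses.\qed

\end{document}
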